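# A SHORT PROOF OF THE MULTI-STAGE RECOVERY GUARANTEE FOR KRONECKER COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the recovery guarantee of He and Joseph for multi-stage recovery in Kronecker compressed sensing. Their proof follows the error through a tree of subproblems. We instead treat all subproblems of a stage as one thresholding iteration, of which only two properties matter: its supports have few entries in each column, and the selected support captures at least as much energy as the true one. One scalar recursion then covers standard, hierarchical, and Kronecker-supported sparsity, for both iterative hard thresholding and hard thresholding pursuit. We obtain the theorem under its original hypotheses and with its original constants. For the first two models, the argument also removes a factor $N_2\cdots N_I$ from the noise term.

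## 1 INTRODUCTION

In Kronecker compressed sensing (KCS), a sparse vector $\boldsymbol x\in\mathbb R^{N_1\cdots N_I}$ is to be recovered from

$$\boldsymbol y=\boldsymbol H\boldsymbol x+\boldsymbol n=(\boldsymbol H_I\otimes\cdots\otimes\boldsymbol H_1)\boldsymbol x+\boldsymbol n,\tag{1}$$

where the factors $\boldsymbol H_i\in\mathbb R^{M_i\times N_i}$ are known and $\boldsymbol n$ is arbitrary noise. The multi-stage recovery (MSR) algorithm of He & Joseph (2026) undoes the factors one at a time. Each stage solves a collection of multiple measurement vector (MMV) problems, for example by iterative hard thresholding (IHT) or hard thresholding pursuit (HTP). Their main guarantee (He & Joseph, 2026, Theorem 2) bounds the final error in terms of the restricted isometry constants (RICs) of the factors.

This paper reproves that guarantee without estimating the error of any individual MMV problem. Our contributions are the following.

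- *Stage-Wise View*: We write a whole stage as one iteration on one matrix. Its analysis does not depend on how the stage is divided into subproblems, so the three sparsity models become a single case.
- *Short Proof*: The error of one stage is exactly the noise of the next, up to a rearrangement of entries. The theorem therefore follows from a one-step estimate, which we prove for both IHT and HTP from the definition of the RIC.
- *Stronger Guarantee*: The bound previously known for Kronecker-supported sparsity holds for all three models, and it implies the other two published bounds.

**Related works:** KCS was formalized by Duarte & Baraniuk (2012). Product bounds for the RIC over hierarchically sparse vectors appear in Roth et al. (2020), Flinth et al. (2022), and He & Joseph (2025; 2026). Friedland et al. (2015) recover one mode at a time by $\ell_1$ minimization, using the sparsity of the columns of the intermediate unfoldings. For two factors, their error bound carries the square root of a product of dimensions, which they remove by assuming that the errors are spread evenly over the subproblems.

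The closest work is the proof in He & Joseph (2026, Appendix G), the only earlier proof of the MSR guarantee that we know. It establishes an MMV estimate for IHT and quotes Blanchard et al. (2014) for HTP. An index-tracking lemma then locates the noise of each subproblem inside the error of its parent. The resulting bounds are iterated along every branch of the tree and summed over the leaves. A second recursion handles Kronecker-supported sparsity.

The inequalities in our one-step estimate are those of Foucart (2011a); see also Foucart & Rauhut (2013, Theorem 6.18) and, for MMV problems, Foucart (2011b). We shorten the HTP step by splitting the least-squares solution into signal and noise parts, as Needell & Tropp (2009) do for CoSaMP. That thresholding analyses extend to structured supports is the principle of model-based compressed sensing (Baraniuk et al., 2010; Roth et al., 2020). The supports we use are an instance of sparsity in levels, with one level per column; see Adcock et al. (2020). What we add is the application of these ideas to an entire stage of MSR, which makes the index tracking, the tree, and the second recursion unnecessary.

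**Notation and tensor preliminaries:** We write $[I]=\{1,\dots,I\}$ and use $\|\cdot\|$ for the Euclidean and Frobenius norms. For a set $\mathcal R$ of matrix positions, $\boldsymbol V_{\mathcal R}$ agrees with $\boldsymbol V$ on $\mathcal R$ and is zero elsewhere. The RIC $\delta_t(\boldsymbol A)$ is the least $\delta\ge0$ such that $|\|\boldsymbol A\boldsymbol v\|^2-\|\boldsymbol v\|^2|\le\delta\|\boldsymbol v\|^2$ for all $\boldsymbol v$ with at most $t$ nonzero entries. It is nondecreasing in $t$. The mode-$j$ unfolding of a tensor has its rows labeled by the $j$th index and its columns by the other indices. The product $\times_j\boldsymbol A$ multiplies this unfolding by $\boldsymbol A$ on the left. Empty products equal one.

## 2 Stage-Wise View of Kronecker-Structured Measurements

**Partial measurements:** Reshape $\boldsymbol x$ into a tensor $\mathbf X\in\mathbb R^{N_1\times\cdots\times N_I}$, with the first index running fastest. For $j\in[I]$, let $\boldsymbol U_j$ be the mode-$j$ unfolding of $\mathbf X\times_1\boldsymbol H_1\cdots\times_{j-1}\boldsymbol H_{j-1}$, and put $\boldsymbol U_{I+1}=\boldsymbol H\boldsymbol x$. Then $\operatorname{vec}(\boldsymbol U_1)=\boldsymbol x$. Since $\boldsymbol H_j\boldsymbol U_j$ and $\boldsymbol U_{j+1}$ list the entries of the same tensor,

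$$\boldsymbol H_j\boldsymbol U_j=\Pi_j(\boldsymbol U_{j+1})\tag{2}$$

for a fixed rearrangement of entries $\Pi_j$. We use only that $\Pi_j$ is linear and preserves norms.

**Blocks:** Fixing the indices $n_j,\dots,n_I$ of $\mathbf X$ gives a *level-$j$ block* $\boldsymbol x_{(n_j,\dots,n_I)}$. The level-one blocks are the entries, and the only block at level $I+1$ is $\boldsymbol x$. Fixing $\mathrm n_{j+1}=(n_{j+1},\dots,n_I)$ in $\boldsymbol U_j$ gives a *column block* $[\boldsymbol U_j]_{\mathrm n_{j+1}}$. By definition, its $n_j$th row is the transpose of

$$(\boldsymbol H_{j-1}\otimes\cdots\otimes\boldsymbol H_1)\,\boldsymbol x_{(n_j,\dots,n_I)}.\tag{3}$$

Thus zero blocks give zero rows. We do not need the converse, and we make no rank assumption on the factors.

**Thin sets:** Call a set of matrix positions *$t$-thin* if it has at most $t$ positions in each column. The union of a $t$-thin set and a $t'$-thin set is $(t+t')$-thin. The usual consequences of restricted isometry hold on thin sets, whatever the number of columns.

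**Lemma 1.** *Let $\mathcal R$ be $t$-thin, $\delta=\delta_t(\boldsymbol A)$, and $\boldsymbol G=\boldsymbol I-\boldsymbol A^\top\boldsymbol A$. For every $\boldsymbol V$ supported in $\mathcal R$ and every $\boldsymbol E$,*

$$\big|\|\boldsymbol A\boldsymbol V\|^2-\|\boldsymbol V\|^2\big|\le\delta\|\boldsymbol V\|^2,\qquad \|(\boldsymbol G\boldsymbol V)_{\mathcal R}\|\le\delta\|\boldsymbol V\|,\qquad \|(\boldsymbol A^\top\boldsymbol E)_{\mathcal R}\|\le\sqrt{1+\delta}\,\|\boldsymbol E\|.$$

## 3 Multi-Stage Recovery as One Iteration per Stage

We recall the three models, writing $\boldsymbol s=(s_I,\dots,s_1)$.

**Sparsity 1** (Standard). *The vector $\boldsymbol x$ is $s$ sparse if no more than $s$ of its entries are nonzero.*

**Sparsity 2** (Hierarchical). *It is $\boldsymbol s$ hierarchically sparse if, for all $j\in[I]$, no level-$(j+1)$ block contains more than $s_j$ nonzero level-$j$ blocks.*

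**Sparsity 3** (Kronecker-supported). *It is $\boldsymbol s$ Kronecker-supported sparse if the support of $\mathbf X$ is a product $\mathcal B_1\times\cdots\times\mathcal B_I$ with $|\mathcal B_j|\le s_j$.*

As in He & Joseph (2026, Section 5 and Appendix G), the IHT and HTP versions of MSR take the sparsity levels $\boldsymbol s$ as input. For a standard sparse vector, these are its *level-wise sparsities*: the smallest positive $s_j$ for which Sparsity 2 holds.

Stage $j$ divides the columns into *groups*, one for each MMV problem. For Sparsity 1 and 2, the groups are the column blocks. For Sparsity 3, all columns form one group. In every case, Equation 3 shows that $\boldsymbol U_j$ has at most $s_j$ nonzero rows within each group.

Gradient steps and least-squares fits act on each column separately. Writing the iterates of all MMV problems of a stage side by side therefore gives the following exact description of MSR.

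**Algorithm 1** MSR with $k$ iterations of IHT or HTP

1. Set $\tilde{\boldsymbol U}_{I+1}=\boldsymbol y$.
2. For $j=I,\dots,1$, set $\boldsymbol A=\boldsymbol H_j$, $\boldsymbol Y=\Pi_j(\tilde{\boldsymbol U}_{j+1})$, and $\boldsymbol V=\boldsymbol 0$. Let $\tilde{\boldsymbol U}_j$ be the result of $k$ updates $\boldsymbol V\leftarrow\boldsymbol V^+$, each computed as follows.
   - Form $\boldsymbol Z=\boldsymbol V+\boldsymbol A^\top(\boldsymbol Y-\boldsymbol A\boldsymbol V)$.
   - Within each group, select the $s_j$ rows of $\boldsymbol Z$ of largest norm, breaking ties arbitrarily. Let $\mathcal T$ be the set of all selected positions.
   - For IHT, set $\boldsymbol V^+=\boldsymbol Z_{\mathcal T}$. For HTP, let $\boldsymbol V^+$ minimize $\|\boldsymbol Y-\boldsymbol A\boldsymbol V^+\|$ among matrices supported in $\mathcal T$.
3. Return $\hat{\boldsymbol x}=\operatorname{vec}(\tilde{\boldsymbol U}_1)$.

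Let $\mathcal S$ be the set of nonzero positions of $\boldsymbol U_j$. Within each group, $\mathcal S$ lies in at most $s_j$ rows, while $\mathcal T$ consists of the $s_j$ largest rows of $\boldsymbol Z$. Hence, at every update,

$$\mathcal S\text{ and }\mathcal T\text{ are }s_j\text{-thin},\qquad \|\boldsymbol Z_{\mathcal S}\|\le\|\boldsymbol Z_{\mathcal T}\|.\tag{4}$$

The error analysis uses nothing else about the groups or the sparsity model.

## 4 Unified Analysis of the Three Sparsity Models

For a matrix $\boldsymbol A$ and a sparsity level $s$, abbreviate $\delta_t=\delta_t(\boldsymbol A)$ and define

$$\begin{aligned}
\text{IHT:}\quad&\alpha=\sqrt3\,\delta_{3s},&&\beta=\sqrt{3(1+\delta_{2s})},\\
\text{HTP:}\quad&\alpha=\sqrt{\frac{2\delta_{3s}^2}{1-\delta_{2s}^2}},&&\beta=\frac{\sqrt{2(1-\delta_{2s})}+\sqrt{1+\delta_s}}{1-\delta_{2s}}.
\end{aligned}\tag{5}$$

Since $\delta_{2s}\le\delta_{3s}$, the condition $\delta_{3s}<1/\sqrt3$ gives $\alpha<1$ in both cases.

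**Lemma 2.** *Let $\boldsymbol Y=\boldsymbol A\boldsymbol U+\boldsymbol E$ with $\delta_{3s}(\boldsymbol A)<1/\sqrt3$, and let $\boldsymbol Z=\boldsymbol V+\boldsymbol A^\top(\boldsymbol Y-\boldsymbol A\boldsymbol V)$. Suppose that $\mathcal S=\operatorname{supp}\boldsymbol U$, $\operatorname{supp}\boldsymbol V$, and $\mathcal T$ are $s$-thin and that $\|\boldsymbol Z_{\mathcal S}\|\le\|\boldsymbol Z_{\mathcal T}\|$. Then the IHT or HTP update on $\mathcal T$ satisfies*

$$\|\boldsymbol V^+-\boldsymbol U\|\le\alpha\|\boldsymbol V-\boldsymbol U\|+\beta\|\boldsymbol E\|.$$

Let $\alpha_i,\beta_i$ be the constants in Equation 5 for $(\boldsymbol H_i,s_i)$, and put $\tau_i=\beta_i(1-\alpha_i^k)/(1-\alpha_i)$. These $\alpha_i$ and $\tau_i$ are exactly those of He & Joseph (2026).

**Theorem 1.** *Let $\boldsymbol x$ in Equation 1 be $\boldsymbol s$ hierarchically sparse or $\boldsymbol s$ Kronecker-supported sparse, and suppose that $\delta_{3s_i}(\boldsymbol H_i)<1/\sqrt3$ for all $i\in[I]$. Then the output of Algorithm 1 satisfies*

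$$\|\hat{\boldsymbol x}-\boldsymbol x\|\le\sum_{i=1}^I\Big(\prod_{j=1}^{i-1}\tau_j\Big)\alpha_i^k\|\boldsymbol U_i\|+\Big(\prod_{i=1}^I\tau_i\Big)\|\boldsymbol n\|.\tag{6}$$

To state the guarantee in its published form, define

$$f_{\mathrm N}(s)=\Big\{\boldsymbol s:\ \sum_{i=1}^Is_i\le s+I-1,\ \ 1\le s_i\le s\Big\},$$

$$B(\boldsymbol s)=\sum_{n_2,\dots,n_I}\left(\sum_{i=1}^I\Big(\prod_{j=1}^{i-1}\tau_j\Big)\alpha_i^k\big\|[\boldsymbol U_i]_{\mathrm n_{i+1}}\big\|+\Big(\prod_{i=1}^I\tau_i\Big)\|\boldsymbol n\|\right).$$

**Corollary 1** (He & Joseph, 2026, Theorem 2). *Algorithm 1 has the following guarantees.*

1. *If $\boldsymbol x$ is $s$ sparse and $\delta_{3s_i}(\boldsymbol H_i)<1/\sqrt3$ for all $i$ and all $\boldsymbol s\in f_{\mathrm N}(s)$, then $\|\hat{\boldsymbol x}-\boldsymbol x\|\le\max_{\boldsymbol s\in f_{\mathrm N}(s)}B(\boldsymbol s)$.*
2. *If $\boldsymbol x$ is $\boldsymbol s$ hierarchically sparse and $\delta_{3s_i}(\boldsymbol H_i)<1/\sqrt3$ for all $i$, then $\|\hat{\boldsymbol x}-\boldsymbol x\|\le B(\boldsymbol s)$.*
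3. *If $\boldsymbol x$ is $\boldsymbol s$ Kronecker-supported sparse and $\delta_{3s_i}(\boldsymbol H_i)<1/\sqrt3$ for all $i$, then Equation 6 holds.*

**Dependence on the dimension:** The noise term of $B(\boldsymbol s)$ is $N_2\cdots N_I$ times that of Equation 6. This factor arises in the original proof because each subproblem is charged the entire error of its parent, although it inherits only one row of that error. Measuring a whole stage in the Frobenius norm counts each entry once.

**Other thresholds:** Equation 4, and hence Theorem 1, remains true if each group uses its own threshold, anywhere between its number of nonzero rows and $s_j$. If only the total sparsity $s$ is known, Theorem 1 applies with $\boldsymbol s=(s,\dots,s)$ and the corresponding constants. This needs no stronger hypothesis than part 1 of Corollary 1, because $f_{\mathrm N}(s)$ contains each vector with one entry $s$ and all others one.

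**Restricted isometry of the product:** Equation 2 also gives the RIC bound of Roth et al. (2020) and He & Joseph (2026, Theorem 1), by their factor-by-factor argument. If $\boldsymbol x$ is $\boldsymbol s$ hierarchically sparse, Lemma 1 yields $\|\boldsymbol U_{j+1}\|^2=(1+\theta_j)\|\boldsymbol U_j\|^2$ with $|\theta_j|\le\delta_{s_j}(\boldsymbol H_j)$. Multiplying these identities and expanding the product gives

$$\big|\|\boldsymbol H\boldsymbol x\|^2-\|\boldsymbol x\|^2\big|=\Big|\prod_{j=1}^I(1+\theta_j)-1\Big|\,\|\boldsymbol x\|^2\le\Big(\prod_{j=1}^I\big(1+\delta_{s_j}(\boldsymbol H_j)\big)-1\Big)\|\boldsymbol x\|^2.$$

## 5 Conclusion

Each stage of MSR is a single thresholding iteration on matrices with sparse columns. With this description, the recovery guarantee reduces to a one-step estimate and a scalar recursion. All three sparsity models obey the same bound, in which the noise amplification depends on the factor matrices only through their RICs.

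## A Proof of Lemma 1

Summing the definition of the RIC over the columns gives the first inequality. It says that the map $\Phi:\boldsymbol V\mapsto\boldsymbol A\boldsymbol V$, on matrices supported in $\mathcal R$, satisfies $\|\mathrm{Id}-\Phi^*\Phi\|_{\mathrm{op}}\le\delta$ and $\|\Phi^*\|_{\mathrm{op}}=\|\Phi\|_{\mathrm{op}}\le\sqrt{1+\delta}$. Since $\Phi^*\boldsymbol E=(\boldsymbol A^\top\boldsymbol E)_{\mathcal R}$, these are the other two inequalities. □

## B Proof of Lemma 2

Put $\boldsymbol W=\boldsymbol Z-\boldsymbol U=\boldsymbol G(\boldsymbol V-\boldsymbol U)+\boldsymbol A^\top\boldsymbol E$. The set $\mathcal S\cup\mathcal T$ is $2s$-thin, and its union with $\operatorname{supp}\boldsymbol V$ is $3s$-thin. By Lemma 1,

$$w:=\|\boldsymbol W_{\mathcal S\cup\mathcal T}\|\le\delta_{3s}\|\boldsymbol V-\boldsymbol U\|+\sqrt{1+\delta_{2s}}\,\|\boldsymbol E\|.\tag{7}$$

Cancelling the common positions in $\|\boldsymbol Z_{\mathcal S}\|^2\le\|\boldsymbol Z_{\mathcal T}\|^2$ gives $\|\boldsymbol Z_{\mathcal S\setminus\mathcal T}\|\le\|\boldsymbol Z_{\mathcal T\setminus\mathcal S}\|=\|\boldsymbol W_{\mathcal T\setminus\mathcal S}\|$. So the part of $\boldsymbol U=\boldsymbol Z-\boldsymbol W$ that $\mathcal T$ misses satisfies

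$$\|\boldsymbol U_{\mathcal S\setminus\mathcal T}\|\le\|\boldsymbol W_{\mathcal T\setminus\mathcal S}\|+\|\boldsymbol W_{\mathcal S\setminus\mathcal T}\|\le\sqrt2\,w.\tag{8}$$

*IHT.* Here $\boldsymbol V^+-\boldsymbol U=\boldsymbol W_{\mathcal T}-\boldsymbol U_{\mathcal S\setminus\mathcal T}$. The two terms have disjoint supports, so $\|\boldsymbol V^+-\boldsymbol U\|^2\le w^2+2w^2$. Equation 7 gives the claim.

*HTP.* Let $L(\boldsymbol Y)$ denote the least-squares solution supported in $\mathcal T$. By Lemma 1 and $\delta_s<1$, it is unique and linear in $\boldsymbol Y$. Thus

$$\boldsymbol V^+-\boldsymbol U=\boldsymbol D+L(\boldsymbol E),\qquad\text{where }\boldsymbol D=L(\boldsymbol A\boldsymbol U)-\boldsymbol U.$$

The normal equations read $(\boldsymbol A^\top\boldsymbol A\boldsymbol D)_{\mathcal T}=\boldsymbol 0$, so $\boldsymbol D=(\boldsymbol G\boldsymbol D)_{\mathcal T}-\boldsymbol U_{\mathcal S\setminus\mathcal T}$. As $\boldsymbol D$ is supported in $\mathcal S\cup\mathcal T$, Lemma 1 and Equation 8 give

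$$\|\boldsymbol D\|^2\le\delta_{2s}^2\|\boldsymbol D\|^2+2w^2.$$

Also, $\boldsymbol AL(\boldsymbol E)$ is an orthogonal projection of $\boldsymbol E$, so $\sqrt{1-\delta_s}\,\|L(\boldsymbol E)\|\le\|\boldsymbol AL(\boldsymbol E)\|\le\|\boldsymbol E\|$. Therefore

$$\|\boldsymbol V^+-\boldsymbol U\|\le\sqrt{\frac2{1-\delta_{2s}^2}}\;w+\frac{\|\boldsymbol E\|}{\sqrt{1-\delta_s}}\le\alpha\|\boldsymbol V-\boldsymbol U\|+\left(\sqrt{\frac2{1-\delta_{2s}}}+\frac1{\sqrt{1-\delta_s}}\right)\|\boldsymbol E\|,$$

where the last step is Equation 7. The bracket is at most $\beta$ because $1/\sqrt{1-\delta_s}\le1/(1-\delta_{2s})$. □

## C Proof of Theorem 1

Let $\varepsilon_j=\|\tilde{\boldsymbol U}_j-\boldsymbol U_j\|$, so that $\varepsilon_{I+1}=\|\boldsymbol n\|$ and $\varepsilon_1=\|\hat{\boldsymbol x}-\boldsymbol x\|$. By Equation 2, the input of stage $j$ is

$$\boldsymbol Y=\boldsymbol H_j\boldsymbol U_j+\boldsymbol E,\qquad\boldsymbol E=\Pi_j(\tilde{\boldsymbol U}_{j+1}-\boldsymbol U_{j+1}),\qquad\|\boldsymbol E\|=\varepsilon_{j+1}.$$

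By Equation 4, every iterate of this stage has $s_j$-thin support, and Lemma 2 applies to every update. After $k$ updates from $\boldsymbol V=\boldsymbol 0$,

$$\varepsilon_j\le\alpha_j^k\|\boldsymbol U_j\|+\beta_j(1+\alpha_j+\cdots+\alpha_j^{k-1})\,\varepsilon_{j+1}=\alpha_j^k\|\boldsymbol U_j\|+\tau_j\,\varepsilon_{j+1}.$$

Substituting successively for $j=1,\dots,I$ gives Equation 6. □

## D Proof of Corollary 1

Part 3 is contained in Theorem 1. For part 2, the right side of Equation 6 is at most $B(\boldsymbol s)$. Indeed, $\|\boldsymbol U_i\|$ is at most the sum of the norms of its column blocks, and each of these blocks, as well as the noise term, occurs at least once in $B(\boldsymbol s)$.

Part 1 follows from part 2 once we check that the level-wise sparsities of $\boldsymbol x$ lie in $f_{\mathrm N}(s)$. We repeat the count of He & Joseph (2026). If $\boldsymbol x=\boldsymbol 0$, every $s_j$ equals one. Otherwise, let $c_j$ be the number of nonzero level-$j$ blocks. Every nonzero level-$(j+1)$ block contains at least one of them, and some block contains $s_j$ of them. Hence $0\le s_j-1\le c_j-c_{j+1}$. Summing over $j$ gives $\sum_j(s_j-1)\le c_1-c_{I+1}\le s-1$, so $\boldsymbol s\in f_{\mathrm N}(s)$. □
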